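\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof of a non-uniform Berry--Esseen bound]{A short proof of a non-uniform Berry--Esseen bound for exchangeable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F05}

\keywords{Stein's method, Exchangeable pair, Non-uniform bound, Normal approximation}


\begin{abstract}
This note gives a short, self-contained proof of the non-uniform Berry--Esseen bound of Th\`anh and Tu [C.~R. Math. 363, 2025, 757--776]. The bound concerns exchangeable pairs that satisfy an approximate linear regression condition and have a finite moment of order $2p$, $p\ge1$; the increments may be unbounded. The proof combines the monotonicity argument of Shao and Zhang with a pointwise estimate of the Stein solution. It needs neither a concentration inequality nor a uniform Berry--Esseen bound, and it removes one of the five error terms. As applications, we replace the moment factor by its square root and obtain Gaussian decay of the error for sub-Gaussian variables.
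\end{abstract}

\maketitle

\section{Introduction and the main result}\label{sec.intro}

Stein's method measures how far a random variable $W$ is from the standard normal law through the expectation of $f'(W)-Wf(W)$ for suitable functions $f$. Accounts of the method can be found in Stein \cite{stein} and Chen et al.\ \cite{cgs}.

One way to estimate this expectation is to construct an \textit{exchangeable pair} $(W,W')$, meaning that the law of the pair is unchanged when its two coordinates are swapped. The usual hypothesis is the approximate linear regression condition
\begin{equation}\label{regression}
\E(W'|W)=(1-\tau)W+R,
\end{equation}
where $0<\tau<1$ and $R=R(W)$. Stein \cite{stein} treated $R=0$, and Rinott and Rotar \cite{rr} and Eichelsbacher and L\"owe \cite{el} proved uniform bounds that allow a remainder. Write $\Delta=W-W'$ and $\|X\|_2=\sqrt{\E X^2}$. Given a truncation level $a>0$, put
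\[
\delta_1=\Big\|1-\frac{\E(\Delta^2|W)}{2\tau}\Big\|_2,\qquad
\delta_2=\frac{\|R\|_2}{\tau},\qquad
\delta_3=\frac{\|\Delta^2\one(|\Delta|>a)\|_2}{\tau},
\]
and
\[
\delta=\delta_1+\delta_2+a+\delta_3 .
\]

Non-uniform bounds, which improve as the argument of the distribution function grows, were obtained through Stein's method by Chen and Shao \cite{cs} for independent summands. For exchangeable pairs, Shao and Zhang \cite{sz} found a monotonicity argument that yields uniform bounds without concentration inequalities. Liu et al.\ \cite{llwc} adapted it to obtain the decay $(1+|z|)^{-1}$, with an error term involving $\E(\Delta\Delta^*|W)$ for a symmetric majorant $\Delta^*$ of $|\Delta|$. Eichelsbacher \cite[Remark 2]{eich} observed that their argument gives higher powers under higher moment assumptions when $R=0$, and identified the remainder as an obstacle. A further refinement for unbounded pairs is the subject of \cite{ss}, which we have not been able to consult. The next result allows any power $p\ge 1$, a remainder and unbounded increments. In it, $\Phi$ is the standard normal distribution function.

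\begin{theorem}[Th\`anh and Tu {\cite[Theorem 1.2]{tt}}]\label{thm.tt}
Suppose that the exchangeable pair $(W,W')$ satisfies \eqref{regression}. For all $p\ge1$, $a>0$ and $z\in\R$,
\[
|\PP(W\le z)-\Phi(z)|\le\frac{C(p)(1+\E|W|^{2p})}{(1+|z|)^p}\Big(\delta+\frac{a^3}{\tau}\Big),
\]
with a constant $C(p)$ that depends on $p$ alone.
\end{theorem}

The proof in \cite{tt} quotes the uniform bound of \cite{el} for $|z|<5$. For larger $|z|$ it uses a non-uniform concentration inequality, together with separate moment estimates for the Stein solution $f$, for $f'$ at a randomly shifted point, and for $(wf(w))'$. The extension to non-normal limits in \cite{tt2} follows the same plan. We prove the following statement directly.

\begin{theorem}\label{thm.main}
Suppose that the exchangeable pair $(W,W')$ satisfies \eqref{regression}, and that $\E|W|^{2p}<\infty$ for some $p\ge1$. For all $a>0$ and $z\in\R$,
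\begin{equation}\label{main}
|\PP(W\le z)-\Phi(z)|\le\frac{3\cdot4^p\,c_p\,(1+\E|W|^{2p})}{(1+|z|)^p}\,\delta,
\end{equation}
where $c_p=\sup_{t\ge0}(1+t)^pe^{-t^2/2}$.
\end{theorem}

Theorem \ref{thm.tt} says nothing when $\E|W|^{2p}=\infty$, so Theorem \ref{thm.main} contains it and shows that the term $a^3/\tau$ is unnecessary.

The proof applies the basic identity for exchangeable pairs twice: to $f$, and to one monotone function $h$ that controls the oscillation of $f'$. The functions $f$, $f'$ and $h$ are all dominated by the same elementary weight, and a single use of the Cauchy--Schwarz inequality then bounds every error term. All real $z$ are treated together, and no expectation is split according to the size of $W$.

Several ideas are borrowed. The use of monotonicity is due to Shao and Zhang \cite{sz}. Inequality \eqref{split} below corresponds to the choice $\Delta^*=a+|\Delta|\one(|\Delta|>a)$ in their argument, and their Corollary 2.1 already removes $a^3/\tau$ from the uniform bound for bounded increments. The function $h$ appears, up to an additive constant, in Eichelsbacher et al.\ \cite{ertz}. Combining monotonicity with the Cauchy--Schwarz inequality is the method of Liu et al.\ \cite{llwc}. Related non-uniform estimates of the Stein solution occur in \cite{be,cs,dvt}, and exact pointwise envelopes in \cite{rs}. What this note adds is the reduction of Theorem \ref{thm.tt} to these ideas, with one weight in place of the region-by-region estimates of \cite{llwc,tt}. No result of the papers cited is assumed.

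Below, $\varphi=\Phi'$, and $x\wedge y$ and $x\vee y$ stand for the minimum and the maximum of $x$ and $y$. Section \ref{sec.proof} states one lemma and proves Theorem \ref{thm.main}. Section \ref{sec.appl} draws further bounds from that proof. The lemma is proved in Appendix \ref{sec.lemma}.

\section{Proof of main result}\label{sec.proof}

Fix $z\in\R$ and set
\[
f(w)=\frac{\Phi(w\wedge z)\,(1-\Phi(w\vee z))}{\varphi(w)},\qquad
g(w)=\Phi(z)-\one(w\le z).
\]
The function $f$ is positive, continuous and piecewise smooth. Differentiating on either side of $z$ gives the Stein equation
\begin{equation}\label{stein}
f'(w)=wf(w)-g(w),
\end{equation}
which we take as the definition of $f'$ at $w=z$. Our weight is
\[
\psi(w)=1\wedge e^{(w^2-z^2)/2}.
\]

\begin{lemma}\label{lem}
The following hold on all of $\R$.
\begin{enumerate}
\item[(i)] The function $w\mapsto wf(w)$ is non-decreasing.
\item[(ii)] $(1+|w|)f(w)\le2\psi(w)$ and $|g(w)|\le\psi(w)$.
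\item[(iii)] $(1+|z|)^p\psi(w)\le c_p(1+|w|)^p$ for every $p>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $h(w)=wf(w)+g(w)$. Thus $h$ is the sum, and $f'$ the difference, of the non-decreasing functions $wf(w)$ and $g(w)$. Hence $h$ is non-decreasing and
\begin{equation}\label{osc}
|f'(t)-f'(x)|\le|h(t)-h(x)|\le|h(y)-h(x)|\quad\text{for $t$ between $x$ and $y$.}
\end{equation}
By Lemma \ref{lem}(ii), each of $|f|$, $|f'|$ and $|h|$ is at most $3\psi\le3$.

Put $\rho=R/\tau$, so that $\E(\Delta|W)=\tau(W-\rho)$. The variables $W$, $\Delta$ and $\rho$ are square integrable. Whenever $u(W)$ is square integrable, exchangeability gives $\E[\Delta u(W')]=-\E[\Delta u(W)]$, and therefore
\begin{equation}\label{identity}
\frac1{2\tau}\E\big[\Delta(u(W)-u(W'))\big]=\E[(W-\rho)u(W)].
\end{equation}

Write $\Delta(f(W)-f(W'))=\Delta^2f'(W)+r$, where
\[
r=\Delta\int_{W'}^{W}(f'(t)-f'(W))\dd t .
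\]
By \eqref{stein}, $\PP(W\le z)-\Phi(z)=\E[f'(W)-Wf(W)]$. So \eqref{identity} with $u=f$ gives
\begin{equation}\label{decomp}
\PP(W\le z)-\Phi(z)=\E\Big[f'(W)\Big(1-\frac{\E(\Delta^2|W)}{2\tau}\Big)\Big]-\E[\rho f(W)]-\frac{\E r}{2\tau}.
\end{equation}
From \eqref{osc}, and because $\Delta(h(W)-h(W'))\ge0$,
\begin{equation}\label{split}
\begin{aligned}
|r|&\le\Delta^2|h(W)-h(W')|\\
&\le a\Delta(h(W)-h(W'))+\Delta^2\one(|\Delta|>a)\big(|h(W)|+|h(W')|\big).
\end{aligned}
\end{equation}
Take expectations, using \eqref{identity} with $u=h$ for the first term and exchangeability for the second:
\begin{equation}\label{remainder}
\frac{\E|r|}{2\tau}\le a\,\E[(W-\rho)h(W)]+\frac1\tau\E\big[\Delta^2\one(|\Delta|>a)|h(W)|\big].
\end{equation}
Inserting this in \eqref{decomp}, and bounding $|f|$, $|f'|$ and $|h|$ by $3\psi$, we find that $|\PP(W\le z)-\Phi(z)|$ is at most
\[
3\,\E\Big[\psi(W)\Big(\Big|1-\frac{\E(\Delta^2|W)}{2\tau}\Big|+|\rho|+a|W-\rho|+\frac{\Delta^2\one(|\Delta|>a)}{\tau}\Big)\Big].
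\]
Let $\sigma=1\vee\|W\|_2$. If $a\le1$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{weighted}
|\PP(W\le z)-\Phi(z)|\le3\|\psi(W)\|_2\,(\delta_1+2\delta_2+a\sigma+\delta_3).
\end{equation}
This also holds if $a>1$, since the left side equals $|\E g(W)|\le\|\psi(W)\|_2$.

Finally, let $K=\|(1+|W|)^p\|_2$. Since $p\ge1$, we have $\sigma\le K$, so the last factor in \eqref{weighted} is at most $2K\delta$. Lemma \ref{lem}(iii) gives $\|\psi(W)\|_2\le c_pK(1+|z|)^{-p}$. As $K^2\le2^{2p-1}(1+\E|W|^{2p})$, inequality \eqref{main} follows.
\end{proof}

\begin{remark}
The first term on the right of \eqref{remainder} does the work of both the concentration inequality and the estimate of $(wf(w))'$ in \cite{tt}. The latter estimate is where $a^3/\tau$ arises in the proof for $|z|\ge5$ there.
\end{remark}

\section{Applications}\label{sec.appl}

Theorem \ref{thm.main} can be used in place of Theorem \ref{thm.tt} in the applications of \cite{tt} to the mean-field $N$-vector models and to Jack measures. Moreover, the proof of \eqref{weighted} used only $\E W^2<\infty$, so other estimates of the weight give other bounds.

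\begin{corollary}\label{cor}
Suppose that the exchangeable pair $(W,W')$ satisfies \eqref{regression}, and that $\E W^2<\infty$. Let $a>0$ and $z\in\R$.
\begin{enumerate}
\item[(i)] If $p>0$ and $\E|W|^{2p}<\infty$, then
\[
|\PP(W\le z)-\Phi(z)|\le\frac{9c_p\sqrt{\E(1+|W|)^{2p}}}{(1+|z|)^p}\,\delta .
\]
\item[(ii)] If $0<\theta\le1$ and $\E e^{\theta W^2}<\infty$, then
\[
|\PP(W\le z)-\Phi(z)|\le9\sqrt{\E e^{\theta W^2}}\;e^{-\theta z^2/2}\,\delta .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Taking $u(w)=w$ in \eqref{identity} gives
\[
\|W\|_2^2=\frac{\E\Delta^2}{2\tau}+\E[\rho W]\le1+\delta_1+\delta_2\|W\|_2 .
\]
Hence $\sigma\le1+\delta_1+\delta_2$: this is clear if $\|W\|_2\le1$, and otherwise we divide by $\|W\|_2$. For $a\le1$, inequality \eqref{weighted} therefore implies
\[
|\PP(W\le z)-\Phi(z)|\le9\|\psi(W)\|_2\,\delta .
\]
For $a>1$ this follows again from $|g|\le\psi$. Now use Lemma \ref{lem}(iii) for part (i), and $\psi(w)\le e^{\theta(w^2-z^2)/2}$ for part (ii).
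\end{proof}

\appendix
\section{}\label{sec.lemma}

We prove Lemma \ref{lem} here. Part (i) is classical (see \cite[Lemma 2.3]{cgs}). Both (i) and (ii) come from the standard integral form of the Mills ratio,
\[
M(w):=\frac{\Phi(w)}{\varphi(w)}=\int_0^\infty\frac{\varphi(w-t)}{\varphi(w)}\dd t=\int_0^\infty e^{wt-t^2/2}\dd t .
\]

\begin{proof}[Proof of Lemma \ref{lem}]
(i) The integral shows that $M$ is convex, so $wM(w)=M'(w)-1$ is non-decreasing. It remains to note that $wf(w)$ equals $(1-\Phi(z))\,wM(w)$ for $w\le z$, and $-\Phi(z)\,(-w)M(-w)$ for $w\ge z$.

(ii) Let $m=|w|\vee|z|$, so that $\psi(w)=\varphi(m)/\varphi(w)$. From $-t^2/2\le1/2-t$ we get $M(-m)\le\sqrt e/(1+m)$. Either $w\wedge z=-m$ or $w\vee z=m$, so one factor in the numerator of $f(w)$ equals $\Phi(-m)$. Therefore
\[
f(w)\le\frac{\Phi(-m)}{\varphi(w)}=M(-m)\psi(w)\le\frac{2\psi(w)}{1+|w|}.
\]
If $|w|\ge|z|$, then $|g(w)|\le1=\psi(w)$. Otherwise $m=|z|$, and
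\[
|g(w)|=\Phi(-m)\le\sqrt e\,\varphi(z)\le e^{-z^2/2}\le\psi(w).
\]

(iii) With $t=m-|w|\ge0$, we have $1+|z|\le(1+|w|)(1+t)$ and $\psi(w)=e^{-(m^2-w^2)/2}\le e^{-t^2/2}$. The claim follows from the definition of $c_p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{be}
M. Butzek and P. Eichelsbacher, \emph{Non-uniform Berry--Esseen bounds for Gaussian, Poisson and Rademacher processes}, arXiv:2409.09439 (2024).

\bibitem{cgs}
L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal approximation by Stein's method}, Springer, Heidelberg, 2011.

\bibitem{cs}
L. H. Y. Chen and Q.-M. Shao, \emph{A non-uniform Berry--Esseen bound via Stein's method}, Probab. Theory Related Fields \textbf{120} (2001), 236--254.

\bibitem{dvt}
N. T. Dung, L. Vi and P. T. P. Thuy, \emph{Non-uniform Berry--Esseen bounds via Malliavin--Stein method}, arXiv:2409.01550 (2024).

\bibitem{eich}
P. Eichelsbacher, \emph{Stein's method and a cubic mean-field model}, arXiv:2404.07587 (2024).

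\bibitem{el}
P. Eichelsbacher and M. L\"owe, \emph{Stein's method for dependent random variables occurring in statistical mechanics}, Electron. J. Probab. \textbf{15} (2010), 962--988.

\bibitem{ertz}
P. Eichelsbacher, B. Redno\ss, C. Th\"ale and G. Zheng, \emph{A simplified second-order Gaussian Poincar\'e inequality in discrete setting with applications}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{59} (2023), 271--302.

\bibitem{llwc}
D. Liu, Z. Li, H. Wang and Z. Chen, \emph{Non-uniform Berry--Esseen bound by unbounded exchangeable pair approach}, Appl. Math. J. Chinese Univ. \textbf{36} (2021), 256--268; arXiv:1909.13477.

\bibitem{rs}
F. Rapin and Y. Swan, \emph{Representations of solutions to Stein equations and their derivatives over their support}, arXiv:2609.17881 (2026).

\bibitem{rr}
Y. Rinott and V. Rotar, \emph{On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted $U$-statistics}, Ann. Appl. Probab. \textbf{7} (1997), 1080--1105.

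\bibitem{sz}
Q.-M. Shao and Z.-S. Zhang, \emph{Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs}, Ann. Probab. \textbf{47} (2019), 61--108.

\bibitem{stein}
C. Stein, \emph{Approximate computation of expectations}, IMS Lecture Notes--Monograph Series, vol.~7, Institute of Mathematical Statistics, Hayward, CA, 1986.

\bibitem{ss}
P. Sumritnorrapong and J. Suntornchost, \emph{An improvement of a non-uniform bound for unbounded exchangeable pairs}, as cited in \cite{be}.

\bibitem{tt}
L. V. Th\`anh and N. N. Tu, \emph{Non-uniform Berry--Esseen bounds for exchangeable pairs with applications to the mean-field classical $N$-vector models and Jack measures}, C. R. Math. \textbf{363} (2025), 757--776; arXiv:2502.10804.

\bibitem{tt2}
L. V. Th\`anh and N. N. Tu, \emph{Non-uniform bounds for non-normal approximation via Stein's method with applications to the Curie--Weiss model and the imitative monomer-dimer model}, arXiv:2506.17061 (2025).

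\end{thebibliography}

\end{document}
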